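\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wnorm}[1]{\lVert #1\rVert_{\mathrm{wt}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Optimality with Weight Decay (Probably)\\ Rules Out Distribution Learning for GANs}
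\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, Li and Meka showed that if local pseudorandom generators exist, a GAN generator can fool all polynomial-size discriminators and still be far from its target in Wasserstein distance. Their generator is built by hand, and they suggested that regularization during training might steer away from such solutions.

We show that weight decay steers toward them. Add any inverse-polynomial amount of weight decay to the population Wasserstein GAN objective, and take any target on $\R^d$ sampled by a constant-depth ReLU network. Under the same assumption, \emph{every} near-optimal generator of sufficient width and sufficiently large constant depth fools the discriminators while having only $d^\delta$ bits of entropy, up to Wasserstein error $1/d$. Here $\delta>0$ is any constant. For the Gaussian target, with biases unpenalized, we find the exact depth at which learning fails. Optimal generators with one hidden layer learn the target. With two, they are asymptotically no closer to it than a constant output. For this target the failure extends to all local optima at scale $d^{\epsilon}$, and hence to trust-region training from any initialization. Finally, at polynomial depth, failure is equivalent to the existence of (non-uniform, infinitely-often) one-way functions.
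\end{abstract}

\tableofcontents

\section{Introduction}

Many different generators can fool the discriminator of a generative adversarial network (GAN). Which of them does training prefer? Whether GANs learn distributions depends on the answer. Chen, Li, Li and Meka~\cite{CLLM22} showed, assuming local pseudorandom generators (PRGs), that some constant-depth generators fool every polynomial-size discriminator and yet are far from the target in Wasserstein distance. So the GAN objective has bad optima along with good ones.

This leaves room for optimism. The bad generator has a cryptographic construction wired into it, and nothing in the objective favors it over an accurate one. The authors of~\cite{CLLM22} consider it unlikely to arise in training. The first direction they propose is to show that some regularizing effect of training avoids it.

\paragraph{What does the regularized objective select?}
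We study weight decay, the most common explicit regularizer and a standard model for implicit regularization~\cite{NTS15,TVS23,Jac23}. Let $G_\theta$ be a fully connected ReLU generator with a standard Gaussian seed $z$, and let $\calD^*$ be a target on $\R^d$. The population Wasserstein GAN objective~\cite{ACB17} with weight decay is
\begin{equation}\label{eq:objective}
J(\theta)=\sup_{f\in\calF_S}\bigl|\E f(G_\theta(z))-\E f(\calD^*)\bigr|+\lambda\norm{\theta}^2 ,
\end{equation}
where $\calF_S$ consists of the $1$-Lipschitz ReLU networks with $S$ neurons. The setting is generous to the learner. Data is unlimited, $S$ is an arbitrary polynomial that may far exceed the size of the generator, and $\lambda$ may be as small as $d^{-100}$. We ask:
\begin{center}
\emph{Among the generators that fool the discriminators, does weight decay pick one that has learned the target?}
\end{center}
Our first result is that it picks only ones that have not.

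\begin{theorem}[Informal, see Theorem~\ref{thm:general}]\label{inf:general}
Assume local PRGs exist. Let $\calD^*$ be the pushforward of a uniform distribution on a cube by a constant-depth ReLU network with polynomial size and weights. Fix $\delta>0$, and let the generator have sufficiently large constant depth and polynomial width. For any polynomial $S$ and any $\lambda\ge1/\poly(d)$, every near-minimizer of~\eqref{eq:objective} fools $\calF_S$ with advantage $O(\lambda d^\delta)$, and its output is within Wasserstein distance $1/d$ of a distribution on $\exp(O(d^\delta))$ points.

At depth $d^\delta$, the same holds (with $2\delta$ in place of $\delta$ in the conclusion) assuming only one-way functions.
\end{theorem}

Thus if the target needs more than $O(d^\delta)$ bits to approximate, no optimal generator learns it. The reason is that weight decay charges for randomness. We prove that the squared norm of a network bounds the entropy of its output, whatever its width. Computation, by contrast, is almost free in a deep network. The cheapest way to fool a discriminator is therefore to use very little randomness and stretch it pseudorandomly.

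One might suspect that this requires great depth. For the standard Gaussian target $\gamma_d$, which the generator could produce by copying its seed, two hidden layers suffice.

\begin{theorem}[Informal, see Theorem~\ref{thm:gauss}]\label{inf:gauss}
Let $\calD^*=\gamma_d$, let $\lambda$ be a small inverse polynomial, and leave the biases unpenalized. With one hidden layer, every near-minimizer is at Wasserstein distance $o(1)$ from $\gamma_d$. With any constant number of hidden layers greater than one, and assuming local PRGs, every near-minimizer of sufficient width is at distance at least $(1-o(1))\sqrt d$. Moreover it essentially depends on only $d^\epsilon$ linear forms in its seed.
\end{theorem}

For comparison, the generator that always outputs zero is at distance at most $\sqrt d$. We also determine the optimal squared norm at every constant depth $L\ge3$: its exponent is $2/L$.

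\paragraph{Local optima and training.}
An optimizer might escape these results by never reaching a global optimum. However, the accurate solutions are also unstable under small changes of the parameters.

\begin{theorem}[Informal, see Theorem~\ref{thm:local}]\label{inf:local}
Assume local PRGs exist, let $\calD^*=\gamma_d$, and take a wide constant-depth generator with at least two hidden layers. If no step of length $d^\epsilon$ decreases~\eqref{eq:objective} by $\lambda$, then the generator fools $\calF_S$ with advantage $\lambda d^3$ and is at distance at least $(1-o(1))\sqrt d$ from the target.
\end{theorem}

An accurate generator has norm $\Omega(\sqrt d)$, so these steps are short. Trust-region descent therefore reaches a pseudorandom solution in polynomially many steps from any polynomially bounded initialization, even one that samples the target exactly. The equilibrium of low-temperature Langevin training also collapses, and this holds for all the targets of Theorem~\ref{inf:general} (Corollary~\ref{cor:gibbs}). Both are idealized models of training. We make no claim about what plain gradient descent finds in polynomial time.

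\paragraph{GANs and one-way functions.}
The word ``probably'' cannot be removed from our title without proving that cryptography is possible.

\begin{theorem}[Informal, see Theorem~\ref{thm:owf}]\label{inf:owf}
Generators of depth $d^{1/4}$ that minimize~\eqref{eq:objective} learn $\gamma_d$, at every polynomial width and for large enough polynomial $S$, if and only if non-uniform infinitely-often one-way functions do not exist.
\end{theorem}

\subsection{Related Work}

\paragraph{GANs and Distribution Learning}
The closest work is~\cite{CLLM22}. We take from it the class of targets and the idea of implementing a PRG as a ReLU generator. Earlier, Arora, Ge, Liang, Ma and Zhang~\cite{AGLMZ17} showed that a generator larger than its discriminator can win by memorizing samples. Both results exhibit \emph{some} bad optimum. Ours describe \emph{all} optima, with bounds that do not depend on the size of the discriminator. On the positive side, Bai, Ma and Risteski~\cite{BMR19} show that fooling suitable discriminators implies learning for invertible generators. Chen, Li and Li~\cite{CLL22} give statistical query lower bounds for learning an unknown one-hidden-layer generator. The obstruction here is different: it persists when the target is a known Gaussian and optimization is free.

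\paragraph{Weight Decay and Low Rank}
The link between weight decay and the product of the layer norms goes back at least to~\cite{NTS15}. Timor, Vardi and Shamir~\cite{TVS23} and Jacot~\cite{Jac23} show that deep networks of minimum norm are biased toward low rank in supervised learning. Lemma~\ref{lem:pad} is their device of padding a network with narrow identity layers. Jacot argues that in regression, enough data should prevent this bias from underestimating the true rank. We find that in adversarial training, unlimited data does not prevent it.

\paragraph{Other Techniques}
Lemma~\ref{lem:entropy} repeatedly covers ellipsoids by balls, as in dimension bounds for attractors~\cite{DO80}. Geometrically weighted sums of moment-matching variables, which appear in Lemma~\ref{lem:clt}, were used by Kane~\cite{Kan14} to fool polynomial threshold functions. Section~\ref{sec:owf} builds on the classical fact that statistically far but computationally close samplers yield one-way functions~\cite{IL89,Gol90}.

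\paragraph{Roadmap}
Section~\ref{sec:prelims} sets up the model and the assumptions. Sections~\ref{sec:general}, \ref{sec:gauss}, \ref{sec:local} and~\ref{sec:owf} prove Theorems~\ref{inf:general}, \ref{inf:gauss}, \ref{inf:local} and~\ref{inf:owf}, respectively. Section~\ref{sec:conclusions} lists open questions, and Appendix~\ref{app} contains two routine proofs.

\section{Technical Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $\gamma_n$ for the standard Gaussian on $\R^n$, and $I_n$ and $U_n$ for the uniform distributions on $[0,1]^n$ and $\{0,1\}^n$. The Wasserstein-$1$ distance for the Euclidean norm is $W_1$. For a class $\calF$ of functions, $W_\calF(X,Y)=\sup_{f\in\calF}|\E f(X)-\E f(Y)|$. We identify random variables with their laws inside these distances. The ReLU is $\phi(x)=\max(x,0)$.

The asymptotic parameter is the output dimension $d$. A quantity is \emph{polynomial} if it is $d^{O(1)}$ and \emph{negligible} if it is $d^{-\omega(1)}$. Unless we say otherwise, claims hold for all sufficiently large $d$.

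\subsection{GANs with Weight Decay}

\begin{definition}[Generators]
A network of depth $L\ge2$ with parameters $\theta=(\vW_\ell,b_\ell)_{\ell\le L}$ has $L-1$ hidden layers and computes
\[
G_\theta(z)=\vW_L\,\phi\bigl(\cdots\phi(\vW_1z+b_1)\cdots\bigr)+b_L .
\]
In a generator of width $w$, the seed $z\sim\gamma_w$ and all hidden layers have dimension $w$, and the output lies in $\R^d$. Narrower networks are included by padding with zeros. The \emph{layer norms} are $a_\ell=(\norm{\vW_\ell}_F^2+\norm{b_\ell}^2)^{1/2}$, so that $\norm\theta^2=\sum_\ell a_\ell^2$. We also write $\wnorm\theta^2=\sum_\ell\norm{\vW_\ell}_F^2$.
\end{definition}

By the AM--GM inequality,
\begin{equation}\label{eq:amgm}
P(\theta):=\prod_{\ell=1}^L\norm{\vW_\ell}_F\le\bigl(\wnorm\theta^2/L\bigr)^{L/2}.
\end{equation}

\begin{definition}[Discriminators]
$\calF_S$ is the class of $1$-Lipschitz real functions computed by ReLU networks of any depth with at most $S$ hidden neurons, weights of magnitude at most $2^S$, and arbitrary biases.
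\end{definition}

Up to scaling, these classes contain the discriminators of~\cite{CLLM22}. Scaling the discriminators by a polynomial factor only rescales $\lambda$ below.

\begin{definition}[Objective]
The \emph{loss} is $\calL(\theta)=W_{\calF_S}(G_\theta(z),\calD^*)$. For $0<\lambda\le1$ the \emph{objective} is $J(\theta)=\calL(\theta)+\lambda R(\theta)$, where the \emph{penalty} $R(\theta)$ is either $\norm\theta^2$ or $\wnorm\theta^2$. We call $\theta$ \emph{$\tau$-optimal} if $J(\theta)\le\inf J+\tau$. The infimum is over generators of the given depth and width.
\end{definition}

\subsection{Cryptographic Assumptions}

A PRG is a family $\Gamma:\{0,1\}^m\to\{0,1\}^{n(m)}$ with polynomial-size circuits such that polynomial-size circuits distinguish $\Gamma(U_m)$ from $U_{n(m)}$ only with advantage $m^{-\omega(1)}$. All circuit families may be non-uniform. Each of the following assumptions implies the next.

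\begin{assumption}[Local PRGs]\label{as:local}
For every constant $c$ there is a PRG with $n(m)\ge m^c$ in which each output bit depends on $O(1)$ input bits.
\end{assumption}

\begin{assumption}[PRGs in $\mathsf{TC}^0$]\label{as:tc}
For every constant $c$ there is a PRG with $n(m)\ge m^c$ computed by constant-depth, polynomial-size circuits of majority, AND, OR and NOT gates.
\end{assumption}

\begin{assumption}\label{as:owf}
One-way functions secure against polynomial-size circuits exist.
\end{assumption}

Assumption~\ref{as:local} is the one used in~\cite{CLLM22}. It is stated there for a single $c>1$, and composing the PRG with itself a constant number of times gives every $c$. Assumption~\ref{as:tc} also follows from learning with errors with superpolynomial modulus~\cite{BPR12}. For Assumption~\ref{as:owf}, evaluating a pseudorandom function at many points in parallel gives the following.

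\begin{fact}[\cite{HILL99,GGM86}]\label{fact:ggm}
Under Assumption~\ref{as:owf} there is a constant $c_0\ge1$ such that for every constant $c$, some PRG with $n(m)\ge m^c$ has polynomial-size circuits of depth $O(m^{c_0})$.
\end{fact}

We use security only through the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:security}
Let $\Gamma$ be a PRG with seed length $m=d^{\Theta(1)}$ and output length $n$, and let $S$ be polynomial. Then $W_{\calF_S}\bigl(M(\Gamma(U_m)),M(U_n)\bigr)$ is negligible, uniformly over ReLU networks $M:\R^n\to\R^d$ of a fixed constant depth whose size and parameters obey a fixed polynomial bound.
\end{lemma}

\subsection{Rescaling and Perturbing Networks}

Depth makes a network cheap, provided its first hidden layer is narrow.

\begin{lemma}[cf.\ \cite{TVS23,Jac23}]\label{lem:pad}
Let $N$ be a network of depth $K\ge2$ with layer norms $a_1,\dots,a_K$ and with $n_1$ neurons in its first hidden layer. For any $L\ge K$ and $t>0$, the function $tN$ is computed by a depth-$L$ network whose width is larger by at most one, whose only nonzero biases are in the first layer, and which satisfies
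\[
\norm\theta^2\le L(n_1+1)\Bigl(t\prod_{\ell=1}^K(a_\ell+1)\Bigr)^{2/L}.
\]
\end{lemma}

\begin{proof}
Create a neuron with constant value $1$ in the first hidden layer and copy it through the other hidden layers. Replace all later biases by weights leaving this neuron. Each layer norm grows by at most $1$. Insert $L-K$ identity layers after the first hidden layer. They do not change the function, because their inputs are nonnegative. Multiply the last layer by $t$. The product of the layer norms is now some $\Lambda\le t(n_1+1)^{L/2}\prod_\ell(a_\ell+1)$. The network is positively homogeneous in each layer, so we can rescale every layer to have norm $\Lambda^{1/L}$ without changing the function. Then $\norm\theta^2=L\Lambda^{2/L}$.
\end{proof}

We also need a continuity estimate that does not depend on the width. It too is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:lip}
If $\norm\theta,\norm{\theta'}\le M$, then $|\calL(\theta)-\calL(\theta')|\le L(1+M)^{L-1}\norm{\theta-\theta'}$.
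\end{lemma}

\section{Weight Decay Forces Every Optimum to Collapse}\label{sec:general}

In this section we prove the formal version of Theorem~\ref{inf:general}. Following~\cite{CLLM22}, a distribution is \emph{$(N,\beta)$-diverse} if its $W_1$ distance from every distribution on at most $N$ points is at least $\beta$.

\begin{theorem}\label{thm:general}
Let $H:\R^r\to\R^d$ be a sequence of ReLU networks of constant depth, with $r$, the size and all parameters polynomially bounded. Fix $\delta\in(0,1)$. Under Assumption~\ref{as:tc} there are a constant $L_0$ and a polynomial $w_0$ for which the following holds.

Let $L\ge L_0$ and $w\ge w_0$, let $S$ and $1/\lambda$ be polynomial, and let $W_1(\calD^*,H(I_r))\le\lambda/2$. For either penalty, every $\lambda$-optimal $\theta$ satisfies:
\begin{enumerate}
\item $R(\theta)\le Ld^\delta$ and $\calL(\theta)\le\lambda Ld^\delta$.
\item $G_\theta(z)$ is within $W_1$ distance $1/d$ of a distribution on at most $\exp(Ld^\delta)$ points.
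\item If $\calD^*$ is $(\exp(Ld^\delta),\beta)$-diverse, then $W_1(G_\theta(z),\calD^*)\ge\beta-1/d$.
\end{enumerate}
Under Assumption~\ref{as:owf} the same holds with $L_0=d^\delta$.
\end{theorem}

The thresholds $L_0$ and $w_0$ are chosen before $S$ and $\lambda$. As an example, a ball of radius $\sqrt d/10$ has volume at most $(2\pi e/100)^{d/2}\le e^{-0.8d}$. So $I_d$ is $(e^{d/2},\Omega(\sqrt d))$-diverse, and at constant depth every optimal generator misses it by a constant fraction of the diameter of the cube.

\subsection{From Small Norm to Small Entropy}

The results of this subsection are unconditional and hold at every width.

\begin{lemma}\label{lem:ellipsoid}
For any matrix $\vW$ and integer $k\ge1$, the image under $\vW$ of the unit ball can be covered by at most $e^{8k}$ balls of radius $\norm\vW_F/\sqrt k$.
\end{lemma}

\begin{proof}
Normalize so that $\norm\vW_F=\sqrt k$. The $j$-th singular value is then at most $\sqrt{k/j}$. We may assume the range has dimension at least $4k$, by adding zero coordinates and projecting the centers back at the end. The component of an image point outside the top $4k$ singular directions has norm at most $1/2$. The remaining component lies in the ellipsoid $E\subset\R^{4k}$ with semiaxes $\sqrt{k/j}\ge1/2$.

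Take a maximal $1/2$-separated subset of $E$. Unit balls around its points cover the image. Balls of radius $1/4$ around its points have disjoint interiors and lie in $2E$. Comparing volumes, the number of points is at most
\[
\prod_{j=1}^{4k}8\sqrt{k/j}\le8^{4k}(e/4)^{2k}=(16e)^{2k}\le e^{8k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:entropy}
For any generator of depth $L$ and any integer $k\ge1$, there is a distribution $\nu$ on at most $e^{9kL}$ points with
$W_1(G_\theta(z),\nu)\le3P(\theta)\,k^{-(L-1)/2}$.
\end{lemma}

\begin{proof}
Write $P=P(\theta)$. If $P=0$ then $G_\theta$ is constant, so assume $P>0$. Put $\alpha=\norm{\vW_1}_F$ and $\eta=Pk^{-(L-1)/2}$. Write $G_\theta(z)=F(\vW_1z)$, where $F$ is $(P/\alpha)$-Lipschitz.

Translations and $\phi$ map a ball into a ball of the same radius. Applying Lemma~\ref{lem:ellipsoid} to $\vW_2,\dots,\vW_L$ in turn, we cover the image under $F$ of the ball of radius $j\alpha$ about the origin by at most $e^{8k(L-1)}$ balls of radius $j\eta$. Let $\mathcal N$ consist of $F(0)$ and the centers of these balls for $j=1,\dots,j_0$, where $j_0=\lceil k^{(L-1)/2}\rceil$. Then $|\mathcal N|\le1+j_0e^{8k(L-1)}\le e^{9kL}$.

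Let $X=\norm{\vW_1z}/\alpha$, so that $\E X^2=1$. If $X\le j_0$, then $\dist(G_\theta(z),\mathcal N)\le(X+1)\eta$. If $X>j_0$, then $\norm{G_\theta(z)-F(0)}\le PX\le\eta X^2$. Rounding to the nearest point of $\mathcal N$ therefore costs at most $\eta\,\E[X+1+X^2]\le3\eta$.
\end{proof}

For the Gaussian target this takes a simple form, in which the depth no longer appears.

\begin{corollary}\label{cor:far}
Every generator satisfies $W_1(G_\theta(z),\gamma_d)\ge\sqrt d-9\wnorm\theta-4$.
\end{corollary}

\begin{proof}
Let $g\sim\gamma_d$. For any point $c$ and a unit vector $\hat c$ whose span contains $c$, we have $\norm{g-c}\ge\norm g-|\langle g,\hat c\rangle|$. By the Gaussian maximal inequality, any $\nu$ on $N$ points satisfies
\[
W_1(\nu,\gamma_d)\ge\sqrt d-1-\sqrt{2\ln(2N)}.
\]
Let $s=\wnorm\theta$. If $s^2\le L$, then $\E\norm{G_\theta(z)-G_\theta(0)}\le P(\theta)\le1$ by~\eqref{eq:amgm}, and we take $N=1$. Otherwise use Lemma~\ref{lem:entropy} with $k=\lceil s^2/L\rceil\le2s^2/L$. It gives $N\le e^{18s^2}$ and, by~\eqref{eq:amgm}, an error of at most $3\sqrt k\le3s$. The triangle inequality finishes both cases.
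\end{proof}

\subsection{From PRGs to Small Norm}

We next build a generator with small penalty and negligible loss. A continuous network cannot turn a Gaussian into exact bits. Its failure probability can be reduced by making the rounding steeper, as in~\cite{CLLM22}, but then the norm grows with the required accuracy. We instead run many copies and combine them so that one success is enough.

\begin{proposition}\label{prop:cheap}
With $H$ and $\delta$ as in Theorem~\ref{thm:general}, there are $L_0$ and $w_0$ as in that theorem such that for all $L\ge L_0$, some generator $\theta^*$ of depth $L$ and width $w_0$ has $\norm{\theta^*}^2\le Ld^{\delta/4}$, and $W_{\calF_S}(G_{\theta^*}(z),H(I_r))$ is negligible for every polynomial $S$.
\end{proposition}

\begin{proof}
Let $m=\lceil d^{\delta/(20c_0)}\rceil$, taking $c_0=1$ under Assumption~\ref{as:tc}. Let $\Gamma:\{0,1\}^m\to\{0,1\}^{rd}$ be a PRG of depth $D$. We can take $D=O(1)$ under Assumption~\ref{as:tc}, and $D=O(d^{\delta/20})$ under Assumption~\ref{as:owf} by Fact~\ref{fact:ggm}.

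\emph{Construction.} Let $\sigma(x)=\phi(x)-\phi(x-1)$. On Boolean inputs, each gate of $\Gamma$ is $\sigma$ applied to an affine form with polynomially bounded integer coefficients. So $\Gamma$ extends to a ReLU network $\tilde\Gamma$ of depth $O(D)$ and polynomial size whose outputs always lie in $[0,1]$. Index its outputs by pairs $(i,k)$ with $i\in[r]$ and $0\le k<d$.

The seed consists of $m$ blocks $z^1,\dots,z^m\in\R^m$. Define
\[
u^p_i=\sum_{k=0}^{d-1}2^{-k}\,\tilde\Gamma(\sigma(mz^p))_{i,k}\in[0,2],\qquad V_i=\dist\Bigl(\sum_{p=1}^mu^p_i,\ 2\Z\Bigr)\in[0,1],
\]
and output $H(V)$. On $[0,2m]$, the function $\dist(\cdot,2\Z)$ is computed by one hidden layer of $2m$ neurons.

\emph{Norm.} The whole network has depth $K=O(D)$, its layer norms are at most $d^c$ for a constant $c$, and its first hidden layer has $2m^2$ neurons. Lemma~\ref{lem:pad} gives
\[
\norm{\theta^*}^2\le L(2m^2+1)\,d^{2(c+1)K/L}.
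\]
This is at most $Ld^{\delta/4}$ once $L\ge20(c+1)K/\delta$. That threshold is a constant under Assumption~\ref{as:tc} and is below $d^\delta$ under Assumption~\ref{as:owf}.

\emph{Security.} Call a block \emph{clean} if all its coordinates have magnitude at least $1/m$. A block fails to be clean with probability at most $\sqrt{2/\pi}<0.8$. So no block is clean with probability at most $0.8^m$. This event contributes negligibly, because $H([0,1]^r)$ has polynomial diameter.

Now condition on the magnitudes of all coordinates, suppose block $p$ is the first clean one, and condition also on the signs in the other blocks. Then $\sigma(mz^p)$ is uniform on $\{0,1\}^m$. The output is obtained by applying to $\Gamma(\sigma(mz^p))$ a constant-depth network with polynomially bounded size and parameters. By Lemma~\ref{lem:security} we may replace the output of $\Gamma$ by uniform bits at negligible cost. The $u^p_i$ are then independent, and each can be coupled to within $2^{1-d}$ of a uniform variable on $[0,2]$. If $u$ is uniform on $[0,2]$, then $\dist(u+s,2\Z)$ is uniform on $[0,1]$ for every shift $s$. Hence $V$ is within $W_1$ distance $2^{1-d}\sqrt r$ of $I_r$. Since $H$ has polynomial Lipschitz constant, the claim follows.
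\end{proof}

The theorem follows by comparing an optimal generator with this one.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Increase $L_0$ if necessary so that $L_0\ge2+12/\delta$. The generator of Proposition~\ref{prop:cheap} has $\calL(\theta^*)\le\lambda$. So every $\lambda$-optimal $\theta$ satisfies
\[
\calL(\theta)+\lambda R(\theta)\le\lambda(Ld^{\delta/4}+2)\le\lambda Ld^{\delta/3},
\]
which proves item 1. By~\eqref{eq:amgm}, $P(\theta)\le d^{\delta L/6}$. Apply Lemma~\ref{lem:entropy} with $k=\lceil d^{2\delta/3}\rceil$. The number of points is at most $\exp(Ld^\delta)$, and the error is at most $3d^{-\delta(L-2)/6}\le1/d$. This is item 2. Item 3 follows by the triangle inequality.
\end{proof}

\section{Collapse Begins at Two Hidden Layers}\label{sec:gauss}

For the rest of the paper the target is $\gamma_d$, except in Corollary~\ref{cor:gibbs}.

\begin{theorem}\label{thm:gauss}
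Let $\lambda=d^{-A}$ for a constant $A\ge5$.
\begin{enumerate}
\item Let $L=2$, $w\ge d$, $S\ge d^2$ and $R(\theta)=\wnorm\theta^2$. Every $\lambda d^{-3}$-optimal $\theta$ satisfies $W_1(G_\theta(z),\gamma_d)=O(d^{-1}\log d)$.
\item Let $L\ge3$ and $\epsilon\in(0,1/4]$ be constants. Under Assumption~\ref{as:local} there is a polynomial $w_0$ such that for $w\ge w_0$, every polynomial $S\ge d^2$ and either penalty, every $\lambda$-optimal $\theta$ satisfies:
\begin{enumerate}
\item $\calL(\theta)\le\lambda d$ and $d^{2/L}\le R(\theta)\le d^{2/L+\epsilon}$.
\item $W_1(G_\theta(z),\gamma_d)\ge(1-o(1))\sqrt d$.
\item There is an orthogonal projection $\Pi$ of rank at most $d^\epsilon$ with
\[
\E\bigl\lVert G_\theta(z)-\E[G_\theta(z)\mid\Pi z]\bigr\rVert\le5d^{1/2-\epsilon/8}.
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

Item 2(c) says that, up to relative error $o(1)$, every optimum stretches $d^\epsilon$ Gaussians into $d$ outputs that the discriminators accept as independent Gaussians.

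We use two standard facts. First, if $h$ is a Lipschitz vector-valued function of $z\sim\gamma_w$ with Hermite components $h_0,h_1,\dots$, then
\begin{equation}\label{eq:hermite}
\E\norm{\nabla h}_F^2=\sum_{k\ge1}k\,\E\norm{h_k}^2\ge\E\norm{h-\E h}^2 .
\end{equation}
Second, for any random vector $h$ and matrix $\vW$, the Cauchy--Schwarz inequality for the nuclear norm gives
\begin{equation}\label{eq:nuclear}
\tr\bigl(\Cov(\vW h)^{1/2}\bigr)=\norm{\vW\Cov(h)^{1/2}}_*\le\norm\vW_F\bigl(\E\norm{h-\E h}^2\bigr)^{1/2}.
\end{equation}

\subsection{One Hidden Layer Learns}

A small loss forces nearly unit variance in every direction.

\begin{lemma}\label{lem:cov}
If $S\ge d^2$ and $\calL(\theta)\le3d^{-4}$, then $\norm{\E G_\theta(z)}\le3d^{-4}$ and every eigenvalue of $\Cov(G_\theta(z))^{1/2}$ is at least $1-O(d^{-4}\log^2d)$.
\end{lemma}

\begin{proof}
Linear discriminators give the bound on the mean. Let $T=\log d$ and $n=\lfloor d^2/4\rfloor$. Let $\psi$ be the maximum of the tangent lines to $x^2/2$ at the points $jT/n$, for integers $|j|\le n$. Then $\psi(x)\le x^2/2$, and $\E\psi(\gamma_1)\ge\frac12-\frac18(T/n)^2-e^{-\Omega(T^2)}$. The function $\psi$ is $T$-Lipschitz with $2n$ breakpoints, so $y\mapsto\psi(\langle v,y\rangle)/T$ lies in $\calF_S$ for every unit vector $v$. Hence
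\[
\E\langle v,G_\theta(z)\rangle^2\ge2\E\psi(\gamma_1)-2T\calL(\theta)\ge1-O(d^{-4}\log^2d).
\]
Subtracting the squared mean completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}, item 1]
The generator with coordinates $\phi(z_i+B)-B$ for $i\le d$ has penalty $2d$, and its loss tends to $0$ as $B\to\infty$. So $\inf J\le2\lambda d$. It follows that $\calL(\theta)\le3d^{-4}$ and $R(\theta)\le2d+d^{-3}$.

Let $h=\phi(\vW_1z+b_1)$, and let $h_{\ge2}$ be the sum of its Hermite components of degree at least two. By~\eqref{eq:hermite},
\[
\E\norm{h-\E h}^2+\E\norm{h_{\ge2}}^2\le\E\norm{\nabla h}_F^2\le\norm{\vW_1}_F^2 .
\]
Let $\Sigma=\Cov(G_\theta(z))$. By~\eqref{eq:nuclear}, $2\tr\Sigma^{1/2}\le\norm{\vW_2}_F^2+\E\norm{h-\E h}^2$. Adding the two inequalities gives
\[
2\tr(\Sigma^{1/2}-\mathrm{Id})+\E\norm{h_{\ge2}}^2\le R(\theta)-2d\le d^{-3}.
\]
By Lemma~\ref{lem:cov}, the negative eigenvalues of $\Sigma^{1/2}-\mathrm{Id}$ have total magnitude $O(d^{-3}\log^2d)$. So both $\norm{\Sigma^{1/2}-\mathrm{Id}}_*$ and $\E\norm{h_{\ge2}}^2$ are $O(d^{-3}\log^2d)$. Since $\norm{\vW_2}_F^2\le3d$, we get $\E\norm{\vW_2h_{\ge2}}^2=O(d^{-2}\log^2d)$.

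The output is the sum of an affine function of $z$ and the uncorrelated, centered term $\vW_2h_{\ge2}$. Replace that term by an independent centered Gaussian with the same covariance. This costs $O(d^{-1}\log d)$ in $W_1$ and produces the Gaussian with mean $\E G_\theta(z)$ and covariance $\Sigma$. Its distance from $\gamma_d$ is at most $\norm{\E G_\theta(z)}+\norm{\Sigma^{1/2}-\mathrm{Id}}_F=o(1/d)$.
\end{proof}

\subsection{Cheap Pseudorandom Gaussians with Two Hidden Layers}

At depth three, Proposition~\ref{prop:cheap} is of no use. To beat the identity map, the product of the layer norms must be $o(d^{3/2})$. After the first hidden layer rounds the seed, a single further layer has to evaluate the PRG, correct rounding failures, and turn bits into Gaussians. It must do so to any inverse-polynomial accuracy without the norm growing accordingly.

\begin{proposition}\label{prop:three}
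Fix constants $L\ge3$ and $A,\epsilon>0$. Under Assumption~\ref{as:local} there are functions $N_d$ with values in $\R^d$ such that:
\begin{enumerate}
\item For every polynomial $S$, $W_{\calF_S}(N_d(z),\gamma_d)\le d^{-A}$, where $z$ is a standard Gaussian seed.
\item For every $t\in(0,1]$, $tN_d$ is computed by a depth-$L$ generator of a fixed polynomial width, with zero output bias and $\norm\theta^2\le d^\epsilon(td)^{2/L}$.
\end{enumerate}
\end{proposition}

The proof has three ingredients. The first two produce an accurate Gaussian as a sum of terms that each read $O(1)$ bits.

\begin{lemma}\label{lem:quadrature}
For every $q$ there are $s$ and $\chi:\{0,1\}^s\to\R$ such that $\chi(U_s)$ and $\gamma_1$ have the same first $q$ moments.
\end{lemma}

\begin{proof}
Gauss--Hermite quadrature gives distinct nodes $x_1,\dots,x_q$ and positive probabilities $p_1,\dots,p_q$ with the right moments. The Jacobian of $x\mapsto(\sum_ip_ix_i^k)_{k=1}^q$ is a Vandermonde matrix with rescaled rows and columns, so it is invertible. By the implicit function theorem, we can move the $p_i$ to nearby dyadic probabilities and adjust the nodes to preserve these moments.
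\end{proof}

\begin{lemma}\label{lem:clt}
Fix $q\ge2$. Let $m\ge2$, $\rho=\sqrt{1-1/m}$ and $c_j=\rho^j/\sqrt m$. If $Z_0,\dots,Z_{m^2-1}$ are independent, bounded by a constant, and have the same first $q$ moments as $\gamma_1$, then
$W_1\bigl(\sum_jc_jZ_j,\gamma_1\bigr)=O(m^{(3-q)/2})$.
\end{lemma}

\begin{proof}
Let $g,g'$ be standard Gaussians, independent of each other and of the $Z_j$. Put $X_j=\sum_{l<j}c_lZ_l+\rho^jg$, so that $X_0\sim\gamma_1$. Since $g$ has the same law as $g'/\sqrt m+\rho g$,
\[
W_1(X_j,X_{j+1})\le\rho^j\,W_1\bigl(g'/\sqrt m+\rho g,\ Z_j/\sqrt m+\rho g\bigr).
\]
For $1$-Lipschitz $f$, the function $x\mapsto\E f(x+\rho g)$ has $(q+1)$-th derivative $O(1)$, because $\rho\ge1/2$. Taylor expansion at $0$ bounds the right side by $O(m^{-(q+1)/2})$. Sum over the $m^2$ values of $j$. Finally, $X_{m^2}$ is within $\rho^{m^2}\le e^{-m/2}$ of $\sum_jc_jZ_j$.
\end{proof}

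The third ingredient lets us pay for accuracy with width, which is not penalized.

\begin{fact}[{\cite[Theorem 2]{KB18}}]\label{fact:barron}
For every $\Psi\in C^\infty(\R^K)$ there is a constant $C$ with the following property. For every $n$, $\Psi$ is within $C/\sqrt n$, uniformly on $[-1,1]^K$, of a sum $\sum_{l=1}^{n+3}\alpha_l\phi(\langle v_l,u\rangle+\beta_l)$ with $\sum_l|\alpha_l|\le C$, $\norm{v_l}\le1$ and $|\beta_l|\le1$.
\end{fact}

To obtain this form, apply the cited theorem to $\Psi$ times a smooth cutoff, and use three neurons for its affine term.

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $m=\lfloor d^{\epsilon/4}\rfloor$. Choose constant integers $q$ and $T$ so large that $d\,m^{(3-q)/2}$ and $\sqrt d\,m^{2-T}$ are both $o(d^{-A})$. Take $\chi,s$ from Lemma~\ref{lem:quadrature} and $c_j$ from Lemma~\ref{lem:clt}. Let $\Gamma$ be a local PRG from $m$ bits to $sdm^2$ bits. Split its output into $s$-bit pieces $\Gamma_{ij}$, for $i\in[d]$ and $0\le j<m^2$. Each piece depends only on a set $B_{ij}\subseteq[m]$ of $O(1)$ input bits.

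\emph{Construction.} The seed consists of $T$ blocks $z^1,\dots,z^T\in\R^m$. Using two neurons per coordinate, the first hidden layer provides
\[
u^p_l=\phi(m^2z^p_l+1)-\phi(m^2z^p_l-1)-1\in[-1,1].
\]
Let $x^p\in\{0,1\}^m$ record which coordinates of $u^p$ are positive. Fix a smooth even function $\kappa:\R\to[0,1]$ that vanishes on $[-1/3,1/3]$ and has $\kappa(\pm1)=1$. Fix a smooth $\omega:\R\to\R$ with $\omega(y)=y^{-1/2}$ for $y\ge1$. Define
\[
v^p_{ij}=\prod_{l\in B_{ij}}\kappa(u^p_l),\qquad
\pi^p_{ij}=v^p_{ij}\cdot\omega\Bigl(\sum_{p'=1}^T(v^{p'}_{ij})^2\Bigr),\qquad
\Psi_{ij}(u)=\sum_{p=1}^T\pi^p_{ij}\,\chi\bigl(\Gamma_{ij}(x^p)\bigr).
\]
The factor $v^p_{ij}$ vanishes near every discontinuity of $\Gamma_{ij}(x^p)$. So $\Psi_{ij}$ is a smooth function of $O(1)$ coordinates of $u$. Up to renaming variables, it belongs to a finite set of functions that does not depend on $d$. Define the ideal output $Y\in\R^d$ by $Y_i=\sum_jc_j\Psi_{ij}(u)$.

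We obtain $N_d$ by replacing each $\Psi_{ij}$ with its approximation from Fact~\ref{fact:barron}. Take $n$ to be a polynomial large enough that $\norm{N_d(z)-Y}=o(d^{-A})$ for all $z$. Then $N_d$ is a network of depth three and polynomial width.

\emph{Norm.} The first layer has $2Tm$ neurons and $a_1^2=O(m^5)$. Implement each term $c_j\alpha_l\phi(\langle v_l,u\rangle+\beta_l)$ by scaling the argument of $\phi$ by $\sqrt{|\alpha_l|}$ and using the output weight $\pm c_j\sqrt{|\alpha_l|}$. The incoming parameters of this neuron have squared norm $O(|\alpha_l|)$. Hence $a_2^2=O(dm^2)$ and $a_3^2=O(d\sum_jc_j^2)=O(d)$, whatever the value of $n$. So $\prod_\ell(a_\ell+1)=O(dm^{7/2})$, and Lemma~\ref{lem:pad} gives
\[
\norm\theta^2=O(m^{1+7/L})(td)^{2/L}\le m^4(td)^{2/L}\le d^\epsilon(td)^{2/L}.
\]

\emph{Security.} Call a block clean if all its coordinates have magnitude at least $m^{-2}$. The probability that no block is clean is at most $m^{-T}$. Since $\norm Y=O(\sqrt d\,m^2)$ always, this event contributes $o(d^{-A})$ to the distance.

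Condition on the magnitudes of all seed coordinates, and suppose some block is clean. This fixes every $\pi^p_{ij}$, while $x^1,\dots,x^T$ remain independent and uniform. A clean block has $v^p_{ij}=1$ for all $i,j$, so $\sum_p(\pi^p_{ij})^2=1$ for all $i,j$. By Lemma~\ref{lem:security}, applied to one block at a time, we may replace the $T$ strings $\Gamma(x^p)$ by independent uniform strings at negligible cost.

After this replacement the variables $\Psi_{ij}$ are independent and bounded by a constant. Each is a linear combination of independent copies of $\chi(U_s)$ whose coefficients form a unit vector. So its first $q$ cumulants, and hence its first $q$ moments, are those of $\gamma_1$. Applying Lemma~\ref{lem:clt} to each of the $d$ independent coordinates, the resulting vector is within $O(d\,m^{(3-q)/2})=o(d^{-A})$ of $\gamma_d$ in $W_1$.
\end{proof}

\subsection{The Structure of Optimal Generators}

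The norm bound of Proposition~\ref{prop:three} is nearly the best possible. This leaves an optimal generator very little freedom.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}, item 2]
Compare $\theta$ with the generator of Proposition~\ref{prop:three}, taking $t=1$ and $\epsilon/(4L)$ in place of $\epsilon$. This gives
\[
\calL(\theta)+\lambda R(\theta)\le\lambda\bigl(d^{2/L+\epsilon/(4L)}+2\bigr)\le\lambda d^{2/L+\epsilon/(2L)}.
\]
The upper bounds in (a) follow, and (b) follows from Corollary~\ref{cor:far}. By~\eqref{eq:amgm} we also have $P(\theta)\le d^{1+\epsilon/4}$.

Write $G=G_\theta(z)$, and let $h$ be the last hidden layer. Almost everywhere, $\nabla h$ is the product of $\vW_{L-1},\dots,\vW_1$ interleaved with diagonal $0/1$ matrices. So \eqref{eq:hermite} and~\eqref{eq:nuclear} give $\tr(\Cov(G)^{1/2})\le P(\theta)$. By Lemma~\ref{lem:cov}, $P(\theta)\ge d/2$. Then~\eqref{eq:amgm} gives $R(\theta)\ge L(d/2)^{2/L}\ge d^{2/L}$, which completes (a).

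For (c), let $\Pi$ project onto the top $\lfloor d^\epsilon\rfloor$ right singular vectors of $\vW_1$. The operator norm of $\vW_1(\mathrm{Id}-\Pi)$ is at most $d^{-\epsilon/2}\norm{\vW_1}_F$. Since $L\ge3$, the product $\nabla h$ contains at least one more weight matrix, and so
\[
\norm{\nabla h\,(\mathrm{Id}-\Pi)}_F\le d^{-\epsilon/2}\prod_{\ell<L}\norm{\vW_\ell}_F .
\]
Let $\Delta=G-\E[G\mid\Pi z]$. Apply~\eqref{eq:hermite} conditionally on $\Pi z$, and then apply~\eqref{eq:nuclear} to $h-\E[h\mid\Pi z]$. We obtain
\[
\tr\bigl(\Cov(\Delta)^{1/2}\bigr)\le d^{-\epsilon/2}P(\theta)\le n:=d^{1-\epsilon/4}.
\]
Let $Q$ project onto the eigenvectors of $\Cov(\Delta)$ with eigenvalue greater than $1$. Then $Q$ has rank at most $n$, and $\E\norm{(\mathrm{Id}-Q)\Delta}^2\le n$.

It remains to bound $Q\Delta$. The discriminators $y\mapsto|\langle v,y\rangle|/\norm v$ show that $\E|\langle v,G\rangle|\le(\sqrt{2/\pi}+\calL(\theta))\norm v$ for every $v$. Averaging over a centered Gaussian $v$ with covariance $Q$ gives
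\[
\sqrt{2/\pi}\;\E\norm{QG}\le\bigl(\sqrt{2/\pi}+\calL(\theta)\bigr)\sqrt n .
\]
Thus $\E\norm{QG}\le2\sqrt n$, and $\E\norm{Q\Delta}\le4\sqrt n$ by Jensen's inequality. Altogether $\E\norm\Delta\le5\sqrt n$.
\end{proof}

\section{Local Optima Collapse Too}\label{sec:local}

We now drop global optimality. The idea is that true randomness can be exchanged for pseudorandomness a few output coordinates at a time, and each exchange lowers the objective. Throughout this section $R(\theta)=\norm\theta^2$.

\begin{theorem}\label{thm:local}
Let $\calD^*=\gamma_d$. Fix constants $L\ge3$, $A>0$ and $\epsilon\in(0,1)$, and let $\lambda=d^{-A}$. Under Assumption~\ref{as:local} there is a polynomial $w_0$ such that the following holds for all $w\ge w_0$ and all polynomial $S$. If $J(\theta')>J(\theta)-\lambda$ for every $\theta'$ with $\norm{\theta'-\theta}\le d^\epsilon$, then
\[
\calL(\theta)\le\lambda d^3,\qquad\norm\theta^2\le d^{1-\epsilon/5},\qquad W_1(G_\theta(z),\gamma_d)\ge(1-o(1))\sqrt d .
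\]
\end{theorem}

\subsection{Improving Steps}

We first record how the loss responds when part of the output is resampled. For a random vector $Y$, write $\calL(Y)=W_{\calF_S}(Y,\gamma_d)$.

\begin{lemma}\label{lem:resample}
Let $g\sim\gamma_d$ be independent of $Y$, let $D$ be diagonal with entries in $[0,1]$, and let $\rho\in(0,1]$. Then:
\begin{enumerate}
\item $\calL\bigl(DY+(\mathrm{Id}-D^2)^{1/2}g\bigr)\le\calL(Y)$.
\item $\calL\bigl(\rho Y+\sqrt{1-\rho^2}\,g\bigr)\le\rho\,\calL(Y)$.
\item $\calL(\rho Y)\le\calL(Y)+(1-\rho)\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f\in\calF_S$ and $v\in\R^d$, then $y\mapsto f(Dy+v)$ lies in $\calF_S$. So does $y\mapsto f(\rho y+v)/\rho$, which by homogeneity has the same weights as $f$ with different biases. The operations in items 1 and 2 preserve $\gamma_d$, so both claims follow by conditioning on $g$. For item 3, use $W_{\calF_S}(\rho Y,\rho g)\le\calL(Y)$ and $W_1(\rho g,g)\le(1-\rho)\sqrt d$.
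\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Call a step \emph{improving} if it has length at most $d^\epsilon$ and lowers $J$ by at least $\lambda$. By hypothesis there is no improving step from $\theta$.

\emph{Step 1: no layer is much larger than the last.} Suppose $a:=a_\ell\ge a_{\ell+1}+2$ for some $\ell<L$. Multiply $(\vW_\ell,b_\ell)$ by $(a-1)/a$ and $\vW_{\ell+1}$ by $a/(a-1)$. The function is unchanged and the step has length at most $2$. The penalty drops by
\[
(2a-1)\Bigl(1-\frac{\norm{\vW_{\ell+1}}_F^2}{(a-1)^2}\Bigr)\ge\frac{(2a-1)(2a-3)}{(a-1)^2}\ge1 .
\]
This step would be improving. Hence $a_\ell\le a_L+2L$ for all $\ell$.

\emph{Step 2: the norm is polynomial.} Suppose $a_L^2\ge4d/\lambda$, and multiply the last layer by $1-1/a_L$. The step has length $1$ and lowers the penalty by $2a_L-1$. By Lemma~\ref{lem:resample}(3), it raises the loss by at most $\sqrt d/a_L\le\lambda a_L/4$. This step would be improving. Together with Step 1, we conclude that $\norm\theta\le d^{A+1}$.

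\emph{Step 3: making room.} Let $n=\lceil d^\epsilon\rceil$. We will use two networks from Proposition~\ref{prop:three}:
\begin{itemize}
\item $N_n$, with error at most $n^{-A/\epsilon}\le\lambda$, such that $tN_n$ has squared norm at most $n^{3/4}$ for all $t\in(0,1]$;
\item $N_d$, with error at most $\lambda$, such that $d^{-1}N_d$ has squared norm at most $d^\epsilon$.
\end{itemize}
The first exists because $2/L<3/4$ and $S$ is polynomial in $n$. Let $w_1$ be a polynomial bounding the widths of both.

In the seed and in each hidden layer of $\theta$, pick the $w_1$ units whose incident parameters have the smallest sum of squares. Set those parameters to zero and call the result $\theta_0$. Then $\norm{\theta_0}\le\norm\theta$ and $\norm{\theta-\theta_0}^2\le2\norm\theta^2w_1/w$. By Step 2 and Lemma~\ref{lem:lip}, a large enough polynomial $w_0$ ensures that
\[
\norm{\theta-\theta_0}\le1,\qquad\calL(\theta_0)\le\calL(\theta)+\lambda .
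\]
Either network above can be installed on the freed units. Its output is then added to the output of the rest of the generator, and the two are independent because they read disjoint seed coordinates. Their squared norms add. Conditioning on the output of the rest shows that replacing $N_n(z)$ or $N_d(z)$ by a true Gaussian changes the loss by at most $\lambda$.

\emph{Step 4: the norm is small.} Suppose $\norm\theta^2>d^{1-\epsilon/5}$. By Step 1, the last layer of $\theta_0$ has squared norm at least $d^{1-\epsilon/5}/(2L)$. Take its $n$ largest rows, bias entries included, and let $s^2$ be their total squared norm. Then
\[
s^2\ge nd^{-\epsilon/5}/(2L)\ge n^{4/5}/(2L).
\]
Multiply these rows by $\rho=\max(0,1-\sqrt n/s)$, and add $\sqrt{1-\rho^2}\,N_n$ to the corresponding $n$ outputs.

The total step from $\theta$ has length at most $1+\sqrt n+n^{3/8}\le d^\epsilon$. By Lemma~\ref{lem:resample}(1), the new loss is at most $\calL(\theta)+2\lambda$. The penalty drops by at least
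\[
(1-\rho^2)s^2-n^{3/4}\ge\min(s^2,n)-n^{3/4}\ge3 .
\]
This step would be improving. Hence $\norm\theta^2\le d^{1-\epsilon/5}$, and the bound on $W_1$ follows from Corollary~\ref{cor:far}.

\emph{Step 5: the loss is small.} Suppose $\calL(\theta)>\lambda d^3$. Multiply the last layer of $\theta_0$ by $\rho=\sqrt{1-d^{-2}}$, and add $d^{-1}N_d$ to the output. By Step 4, the step from $\theta$ has length at most $2+d^{\epsilon/2}\le d^\epsilon$. The penalty rises by at most $d^\epsilon$. By Lemma~\ref{lem:resample}(2), the new loss is at most
\[
\rho\bigl(\calL(\theta)+\lambda\bigr)+\lambda\le\calL(\theta)-\lambda d/2+2\lambda .
\]
So $J$ drops by at least $\lambda(d/2-2-d^\epsilon)\ge\lambda$. This step would be improving, so $\calL(\theta)\le\lambda d^3$.
\end{proof}

\subsection{Consequences for Training}

By \emph{trust-region descent} we mean any procedure that repeatedly takes a step of length at most $d^\epsilon$ that lowers $J$ by at least $\lambda$, and stops when none exists. We do not count the cost of finding the steps.

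\begin{corollary}\label{cor:descent}
In the setting of Theorem~\ref{thm:local}, trust-region descent from any initialization of polynomial norm stops after polynomially many steps. However the steps are chosen, the final generator satisfies the conclusions of that theorem.
\end{corollary}

\begin{proof}
We have $\calL(0)\le\sqrt d$, so the initial objective is polynomial by Lemma~\ref{lem:lip}. The objective is nonnegative and each step lowers it by at least $\lambda$.
\end{proof}

The equilibrium of Langevin training at inverse temperature $\beta$ is the Gibbs distribution, with density proportional to $e^{-\beta J(\theta)}$. For it we can handle general targets.

\begin{corollary}\label{cor:gibbs}
Consider the setting of Theorem~\ref{thm:general} or of Theorem~\ref{thm:gauss}(2), with $L$ constant and $w$ polynomial. Let $N$ be the number of parameters and let $\beta\ge Nd/\lambda$. With probability at least $1-e^{-N}$, a sample from the Gibbs distribution satisfies the conclusions of the respective theorem.
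\end{corollary}

\begin{proof}
It suffices to show that the sample is $\lambda$-optimal. In both settings the minimum value $J^*$ is at most $\lambda Ld$, so a minimizer has squared norm at most $Ld$. By Lemma~\ref{lem:lip}, $J\le J^*+\lambda/2$ on a cube of side $d^{-O(1)}$ around it. Hence
\[
\int e^{-\beta J}\ge e^{-\beta(J^*+\lambda/2)}d^{-O(N)} .
\]
On the other hand, $J(\theta)/\lambda\ge\norm\theta^2$ gives
\[
\int_{J>J^*+\lambda}e^{-\beta J}\le e^{-(\beta-1/\lambda)(J^*+\lambda)}\int e^{-\norm\theta^2}\le e^{-\beta(J^*+\lambda)}\,e^{Ld+1}\pi^{N/2}.
\]
Since $N\ge d$, the ratio is at most $\exp(-\beta\lambda/2+O(N\log d))\le e^{-N}$.
\end{proof}

\section{Failure to Learn Is Equivalent to One-Way Functions}\label{sec:owf}

In this section we show that a cryptographic assumption is necessary. Call a family of functions with polynomial-size circuits \emph{infinitely-often one-way} if, along some infinite set of input lengths, polynomial-size circuits invert it only with negligible probability.

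\begin{theorem}\label{thm:owf}
Let $\calD^*=\gamma_d$, $L=\lceil d^{1/4}\rceil$, $\lambda=d^{-12}$ and $R(\theta)=\norm\theta^2$.
\begin{enumerate}
\item If infinitely-often one-way functions exist, then there is a polynomial $w_0$ such that for all $w\ge w_0$ and all polynomial $S$, for infinitely many $d$, every $\lambda$-optimal $\theta$ has $W_1(G_\theta(z),\gamma_d)\ge(1-o(1))\sqrt d$.
\item If they do not exist, then for every polynomial $w\ge2d$ there is a polynomial $S$ such that for all large $d$, every $\lambda$-optimal $\theta$ has $W_1(G_\theta(z),\gamma_d)\le1$.
\end{enumerate}
\end{theorem}

We use the theorem of Impagliazzo and Luby, whose reduction works one input length at a time.

\begin{fact}[\cite{IL89}]\label{fact:il}
Let $F_d$ be functions on bit strings with polynomial-size circuits, defined for an infinite set of $d$, and let $x$ be a uniform input. Suppose that every polynomial-size family of randomized circuits $\mathcal I$ has
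\[
d_{\mathrm{TV}}\bigl((x,F_d(x)),\ (\mathcal I(F_d(x)),F_d(x))\bigr)>d^{-4}
\]
for all large $d$ in the set. Then infinitely-often one-way functions exist.
\end{fact}

The main step is to turn a Boolean test into a discriminator whose Lipschitz constant does not depend on the size of the test. Let $\bar y$ denote $y$ with each coordinate clipped to $[-d,d]$. For $u\in[0,1)^d$ let $Q_u(y)=\lfloor d\bar y+u\rfloor\in\Z^d$. We write $Q(y)$ when $u$ is uniformly random.

\begin{lemma}\label{lem:circuit}
Let $C$ be a circuit with output in $\{0,1\}$. If $S$ exceeds a fixed polynomial in $d$ and the size of $C$, then all random vectors $Y,Y'$ with finite mean satisfy
\[
\bigl|\E C(Q(Y))-\E C(Q(Y'))\bigr|\le d^6\,W_{\calF_S}(Y,Y')+4d^{-4}.
\]
\end{lemma}

\begin{proof}
Fix $u$. With $\sigma(x)=\phi(x)-\phi(x-1)$ as before, define
\[
\zeta_u(y)=\min_i\ \sigma\bigl(d^5\dist(d\bar y_i+u_i,\Z)-1\bigr).
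\]
This function is $d^6$-Lipschitz, has a polynomial-size ReLU network, and vanishes near every discontinuity of $Q_u$. Wherever $\zeta_u(y)>0$, the value $\sigma(d^5(d\bar y_i+u_i-k))$ is exactly the indicator of $Q_u(y)_i\ge k$, for every integer $k$. Feeding these indicators for $|k|\le d^2$ into a gate-by-gate simulation, we obtain a ReLU network $\tilde C$ with values in $[0,1]$ that equals $C(Q_u(y))$ wherever $\zeta_u(y)>0$. Therefore
\[
f_u(y):=\min\bigl(\tilde C(y),\zeta_u(y)\bigr)=\zeta_u(y)\,C(Q_u(y))\qquad\text{for all }y .
\]
The function $f_u$ is continuous and locally equal to either $0$ or $\zeta_u$. So it is $d^6$-Lipschitz, and $d^{-6}f_u\in\calF_S$. For each $y$ we have $\Pr_u[\zeta_u(y)<1]\le4d^{-4}$, and hence $0\le\E_u[C(Q_u(y))-f_u(y)]\le4d^{-4}$. Averaging over $u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:owf}]
\emph{Item 1.} Interpolate the Gaussian quantile function linearly at the points $1/n,\dots,(n-1)/n$, and extend it by constants. For a large enough polynomial $n$, applying this function coordinatewise gives a depth-two network $H$ with polynomial size and parameters and $W_1(\gamma_d,H(I_d))\le\lambda/2$.

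The reductions behind Fact~\ref{fact:ggm} work one length at a time, so they give a PRG that is secure along an infinite set of seed lengths. The proof of Theorem~\ref{thm:general} in dimension $d$ uses security only at the seed length $\lceil d^{\delta/(20c_0)}\rceil$, and every large integer has this form for some $d$. So that theorem holds with $\delta=1/4$ for infinitely many $d$. It gives $\norm\theta^2=O(\sqrt d)$, and Corollary~\ref{cor:far} completes the proof.

\emph{Item 2.} Suppose the conclusion fails for some polynomial $w$. Then there is an increasing sequence of dimensions $d_j$, with generators $\theta_j$ that are $\lambda$-optimal for $S=d_j^{\,j}$, whose outputs $Y$ satisfy $W_1(Y,\gamma_d)>1$. We work along this sequence and construct a one-way function. Let $g\sim\gamma_d$.

The identity $z_i=\phi(z_i)-\phi(-z_i)$ gives a generator with zero loss and penalty $2Ld$. Hence
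\[
\norm{\theta_j}^2\le2Ld+1,\qquad\calL(\theta_j)\le\lambda(2Ld+1)\le d^{-10}.
\]
Since $S$ eventually exceeds every polynomial, Lemma~\ref{lem:circuit} shows that every polynomial-size circuit family distinguishes $Q(Y)$ from $Q(g)$ with advantage at most $5d^{-4}$, for large $j$.

These two distributions are nevertheless statistically far. The discriminator $y\mapsto d^{-1/2}\norm{y-\bar y}_1$ shows that $\E\norm{Y-\bar Y}=o(1)$. Also $\norm{Q_u(y)/d-\bar y}\le d^{-1/2}$ for all $y$ and $u$. So $Q(Y)/d$ and $Q(g)/d$ are at $W_1$ distance at least $1-o(1)$. They lie in a set of diameter $2d^{3/2}$, so their total variation distance is at least $(1-o(1))d^{-3/2}/2$.

The generator has polynomial size and polynomially bounded parameters. So circuits of polynomial size can sample $Y$ and $g$ to exponentially small $W_1$ error. Because $u$ is random, they can then sample $Q(Y)$ and $Q(g)$ to total variation error $2^{-d}$. Let $p_0$ and $p_1$ be the laws of these two samplers. Let $F_d$ take a bit $b$ and a string of coins, and run the sampler for $p_b$.

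Given $v$, the bit $b$ of a uniformly random preimage of $v$ equals $1$ with probability $p_1(v)/(p_0(v)+p_1(v))$. This bit distinguishes $p_1$ from $p_0$ with advantage
\[
\sum_v\frac{(p_1(v)-p_0(v))^2}{2(p_0(v)+p_1(v))}\ge d_{\mathrm{TV}}(p_0,p_1)^2\ge d^{-3}/5,
\]
by Cauchy--Schwarz. Using an inverter $\mathcal I$ with error at most $d^{-4}$ in place of a random preimage loses at most $2d^{-4}$ of this advantage. Fixing its coins would give a circuit that distinguishes $Q(Y)$ from $Q(g)$ with advantage $\Omega(d^{-3})>5d^{-4}$. So no polynomial-size family of inverters achieves error $d^{-4}$ for infinitely many $j$. By Fact~\ref{fact:il}, infinitely-often one-way functions exist.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Without regularization, the pseudorandom generator of~\cite{CLLM22} is one near-optimal solution among many. With weight decay and enough depth, all near-optimal solutions share its defect. A proof that such GANs learn high-entropy distributions would therefore have to show that training stops short of optimizing its objective.

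The main question left open is what gradient descent does in polynomial time. Theorem~\ref{thm:local} uses steps of length $d^\epsilon$, and Corollary~\ref{cor:gibbs} gives no mixing time. It remains possible that gradient descent is protected by its inability to discover a PRG. Our widths are also large polynomials, and it would be useful to know how small they can be.

A second question is which design choices avoid the problem. Lemma~\ref{lem:entropy} uses the fact that all randomness passes through penalized weight matrices. It does not apply to identity skip connections, weight sharing or normalization layers. Is there a practical architecture and penalty under which true randomness is never more expensive than pseudorandomness, for every target that the architecture can represent?

\appendix

\section{Deferred Proofs}\label{app}

\subsection{Simulating Discriminators by Circuits}

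\begin{proof}[Proof of Lemma~\ref{lem:security}]
On Boolean inputs, $y=M(x)$ has norm at most some polynomial $B$. So $|f(y)-f(0)|\le B$ for every $f\in\calF_S$.

We compute $f(y)-f(0)$ by tracking the change in each neuron of $f$ when its input moves from $0$ to $y$. Every pre-activation changes by at most some $K=2^{\poly(d)}$. If a neuron has pre-activation $a$ at input $0$ and this changes by $\Delta$, its output changes by $\phi(a+\Delta)-\phi(a)$. For $|\Delta|\le K$, that quantity is unaffected by clipping $a$ to $[-K,K]$. So the whole computation uses polynomially many constants, each of magnitude $2^{\poly(d)}$. Rounding them and the parameters of $M$ to polynomially many bits gives a polynomial-size circuit that computes $f(M(x))-f(0)$ to within $2^{-d}$.

A randomized circuit can therefore accept $x$ with probability $\frac12+\frac{f(M(x))-f(0)}{2B}$, up to exponentially small error. Fixing its coins gives a deterministic distinguisher for $\Gamma$ whose advantage is that of $f\circ M$ divided by $2B$, up to exponentially small error. Its size is bounded by a polynomial that does not depend on the choice of $f$ and $M$. Since $\Gamma$ is secure against non-uniform circuits, we may choose near-optimal $f$ and $M$ at each length, and the lemma follows.
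\end{proof}

\subsection{Continuity in the Parameters}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $x_\ell$ and $x'_\ell$ be the pre-activation vectors of layer $\ell$ under $\theta$ and $\theta'$. Write $|x|_2=(\E\norm x^2)^{1/2}$ and $\Delta=\norm{\theta-\theta'}$. Since $z$ is centered and isotropic, $|x_1|_2\le M$ and $|x_1-x'_1|_2\le\Delta$.

We have $|x_{\ell+1}|_2\le M(1+|x_\ell|_2)$, so $1+|x_\ell|_2\le(1+M)^\ell$ by induction. Hence
\[
|x_{\ell+1}-x'_{\ell+1}|_2\le M\,|x_\ell-x'_\ell|_2+\Delta(1+M)^\ell .
\]
A second induction gives $|x_L-x'_L|_2\le L(1+M)^{L-1}\Delta$. This bounds $W_1(G_\theta(z),G_{\theta'}(z))$, which in turn bounds $|\calL(\theta)-\calL(\theta')|$.
\end{proof}

\end{document}
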